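# Blind Approximation of Convex Polytopes: When Is It Cheaper than Exact Reconstruction?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A convex polytope with at most $V$ vertices lies in the unit ball of $\mathbb R^d$. Its shape is to be certified to Hausdorff precision $\varepsilon$ by probings, each of which reveals one supporting hyperplane. One may reconstruct the polytope exactly, or treat it as a general convex set, and we ask when something cheaper than both is possible. In the plane, for $V\le c\,\varepsilon^{-1/2}$, every deterministic strategy needs $3V-5$ probings in the worst case, while $3V+1$ suffice for exact reconstruction. In dimension four a third regime appears: the worst-case number of probings is $\min\{V^2,\ V^{1/2}\varepsilon^{-3/4},\ \varepsilon^{-3/2}\}$, up to a factor polylogarithmic in $1/\varepsilon$. In every fixed dimension $d\ge5$, this number is determined to the same accuracy when $V\le\varepsilon^{-1/2}$ or $V\ge\varepsilon^{-(\lceil d/2\rceil-1)/2}$. Between these two ranges a gap remains.**

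## I. Introduction

A hyperplane probing of an unknown convex object reports its supporting hyperplane in a chosen direction. The aim of blind approximation is to choose few directions, adaptively, so that the answers guarantee the shape of the object to a prescribed precision $\varepsilon$. This paper asks how many probings are needed when the object is a polytope with $V$ vertices.

Geometric probing began with exact reconstruction [5]. Li [14] showed that $3V+1$ line probings are necessary and sufficient to reconstruct a polygon. In fixed dimension $d$, Dobkin, Edelsbrunner and Yap [8] reconstruct a polytope with a number of probings linear in its numbers of vertices and facets. By the upper bound theorem [17], this is $O(V^{\lfloor d/2\rfloor})$.

Lindenbaum and Bruckstein [15] replaced exact reconstruction by certified approximation. For perimeter $L$, their strategy uses $O(\sqrt{L/\varepsilon}\log(L/\varepsilon))$ probings on a planar convex set, and $V\log_2(32L/\varepsilon V)$ on a polygon. They suggested that approximation may be faster than exact reconstruction even for polygons, and they left higher dimensions open.

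The optimal order for general convex sets is known. It is $\varepsilon^{-1/2}$ in the plane [18], [19]. In $\mathbb R^d$, Dudley [9] showed that $O(\varepsilon^{-(d-1)/2})$ halfspaces suffice, and there are adaptive constructions of this order [13]. Finer bounds depend on the volume of the object [2] or, in the plane, compare a strategy with the best approximation of the given instance [6]. These results do not describe the joint dependence on $V$ and $\varepsilon$ in higher dimensions.

Let $N_d(V,\varepsilon)$ be the optimal worst-case number of probings, over deterministic strategies, for polytopes with at most $V$ vertices in the unit ball. Our first result is that, for an absolute constant $c>0$,

$$N_2(V,\varepsilon)\ge 3V-5\qquad\text{if } 3\le V\le c\,\varepsilon^{-1/2}.\tag{1}$$

Thus approximation saves at most six probings until $V$ reaches the order of the bound for general convex sets.

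For the main result, put $k=d-1$, $m=\lfloor d/2\rfloor$, $D=\varepsilon^{-k/2}$, and

$$G_d(V,\varepsilon)=\min\{V,D\}^{1/m}D^{1-1/m},\qquad \Lambda_d(V,\varepsilon)=\min\{V^m,\ G_d(V,\varepsilon)\}.\tag{2}$$

We prove that $N_d=O(\Lambda_d\log^{3d/2}(1/\varepsilon))$ for all $V$, and that $N_d=\Omega(\Lambda_d)$ whenever

$$V\le\varepsilon^{-1/2}\qquad\text{or}\qquad V\ge\varepsilon^{-(k-m)/2}.\tag{3}$$

For $d\le4$, condition (3) always holds. For example, if $d=4$ and $V\approx\varepsilon^{-3/4}$, both classical bounds are of order $\varepsilon^{-3/2}$, whereas the true cost is $\varepsilon^{-9/8+o(1)}$.

Several ingredients come from earlier work. Our lower bound combines the classical use of sums of polygons to produce many facets [3] with a lattice of small copies, as in Erickson's "mattress" for Delaunay triangulations of bounded spread [10]; see also [11]. Those papers count all faces of a given structure, while we must count faces that no approximation can avoid. Our strategy uses a functional form of Macbeath regions, a standard tool of convex approximation [1], [4]. Its analysis perturbs the vertices at random, as in smoothed analysis [7], and uses the familiar link between Gumbel noise and exponential weights [16]. The main new step is to bound the facets of the perturbed polytope in two ways. A volume computation limits the eccentric facets, and a solid-angle inequality limits the round ones.

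Section II proves this geometric result, and Section III defines the probing problem. The lower bounds follow in Sections IV and V. Section VI gives the strategy, Section VII analyzes it, and Section VIII discusses what remains open.

## II. Approximating a Polytope by One with Few Facets

The dimension $d\ge2$ is fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, unless stated otherwise.

On directions of the form $(x,1)$, $x\in\mathbb R^k$, the support function of a polytope is a maximum of affine functions, one for each vertex. We work with such maxima.

*Definition:* Affine functions on $\mathbb R^k$ are in *general position* if any of them that take a common value at some point have affinely independent gradients. A *node* is then a point at which $d$ of the functions attain the maximum. The *simplex of the node* is the convex hull of their $d$ gradients.

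*Definition:* For $y_0,\dots,y_k\in\mathbb R^k$, put $\Sigma=\sum_{i<j}(y_i-y_j)(y_i-y_j)^T$. If the points span a $k$-simplex, let $\sigma_1^2\ge\dots\ge\sigma_k^2>0$ be the eigenvalues of $\Sigma$. The *eccentricity* of the simplex at scale $\tau>0$ is

$$\omega=\prod_{i=1}^k\left(s_i+\frac1{s_i}\right),\qquad s_i=\frac{\sigma_i}{\sqrt\tau}.$$

Let $J=|\det(y_1-y_0,\dots,y_k-y_0)|$. The ratio $\det\Sigma/J^2$ is affinely invariant, so it is the same for all simplices. Hence

$$J\asymp\sigma_1\cdots\sigma_k,\qquad \omega J\asymp\tau^{k/2}\det(\mathrm{Id}+\Sigma/\tau).\tag{4}$$

Solid angles are measured as fractions of the full angle.

*Lemma 1:* If $d\ge4$, every $k$-simplex has a vertex with solid angle $\gtrsim\omega^{1-m}$, for every $\tau$.

*Proof:* Call the coordinate along the first eigenvector of $\Sigma$ *longitudinal*. Every edge vector $v$ satisfies $vv^T\preceq\Sigma$. Its longitudinal component therefore has length at most $\sigma_1$, and its orthogonal component has length at most $\sigma_2$.

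There are $d\le2m+1$ vertices. Choose a median one, so that at most $m$ vertices have a larger longitudinal coordinate and at most $m$ have a smaller one. Let $v_1,\dots,v_k$ be the edge vectors leaving it, with longitudinal coordinates $z_1,\dots,z_k$. Split the nonzero $z_i$ into at most $m$ groups, each with at most one positive and at most one negative member.

Choose $\mu_1,\dots,\mu_k$ independently and uniformly in $[0,1]$, and put $\rho=\sigma_2/\sigma_1$. Up to sign, a group contributes $\mu a-\mu'b$ to $\sum\mu_iz_i$, where $0\le b\le a\le\sigma_1$ and $a>0$. This contribution has absolute value at most $\sigma_2$ if $|\mu-\mu'b/a|\le\rho$. Since $\mu'b/a\in[0,1]$, that event has probability at least $\rho$.

The groups are independent, so $|\sum\mu_iv_i|\le2k\sigma_2$ with probability at least $\rho^m$. The cone generated by the $v_i$ thus has volume at least $J\rho^m$ inside the ball of radius $2k\sigma_2$. Its solid angle is

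$$\gtrsim\frac{J\rho^m}{\sigma_2^k}\asymp\sigma_1^{1-m}\sigma_2^{m+1-k}\sigma_3\cdots\sigma_k=s_1^{1-m}s_2^{m+1-k}s_3\cdots s_k.$$

The last equality holds because the exponents sum to zero. As $m\ge2$ and $k\in\{2m-1,2m\}$, each exponent has absolute value at most $m-1$. The product is therefore at least $\omega^{1-m}$. ∎

*Theorem 1:* Let $\ell_1,\dots,\ell_V$ be affine functions on $\mathbb R^k$ whose gradients $y_p$ have norm at most $R$, and let $0<\tau\le1$. There are numbers $|\xi_p|\le\ln(8V)$ such that the functions $\ell_p+\tau\xi_p$ are in general position and have $\lesssim\Lambda_d(V,\tau)$ nodes in $\Omega=[-R,R]^k$. The constant depends on $d$ and $R$.

*Proof:* Choose the $\xi_p$ independently with the Gumbel distribution, $\Pr(\xi_p\le s)=\exp(-e^{-s})$. For $s>0$ we have $\Pr(|\xi_p|>s)\le2e^{-s}$, so the required bounds hold with probability at least $3/4$. If functions with affinely dependent gradients agree at a point, the $\xi_p$ satisfy one of finitely many fixed nontrivial linear equations. General position therefore holds almost surely.

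We first bound the expected sum of the eccentricities of the nodes in $\Omega$. Put

$$Z(x)=\sum_pe^{\ell_p(x)/\tau},\qquad \pi_p(x)=e^{\ell_p(x)/\tau}/Z(x).$$

Fix a set $I$ of $d$ indices with affinely independent gradients. The corresponding perturbed functions take a common value $r$ at a unique point $x$, so that $\xi_p=(r-\ell_p(x))/\tau$ for $p\in I$. This change of variables has Jacobian $J_I/\tau^d$.

Multiply the joint density of these $\xi_p$ by the probability that all other perturbed functions are at most $r$ at $x$. With $v=Z(x)e^{-r/\tau}$, the result is $v^de^{-v}\prod_{p\in I}\pi_p(x)$. Since $\int v^de^{-v}\,dr=k!\,\tau$,

$$\Pr(I\text{ defines a node in }\Omega)=\frac{k!\,J_I}{\tau^k}\int_\Omega\prod_{p\in I}\pi_p(x)\,dx.$$

By (4),

$$\mathbb E\sum_{\text{nodes}}\omega\ \lesssim\ \tau^{-k/2}\int_\Omega\sum_I\det(\mathrm{Id}+\Sigma_I/\tau)\prod_{p\in I}\pi_p(x)\,dx.\tag{5}$$

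For fixed $x$, draw $d$ gradients independently, choosing index $p$ with probability $\pi_p(x)$. Let $\Gamma(x)$ be the covariance matrix of one draw, and let $W_0,\dots,W_k$ be the draws minus their expectation. The matrix $\Sigma$ of the draws satisfies $\Sigma\preceq d\sum_iW_iW_i^T$. The integrand of (5) is therefore at most

$$\mathbb E\det\Big(\mathrm{Id}+\frac d\tau\sum_iW_iW_i^T\Big)\lesssim\det(\mathrm{Id}+\Gamma(x)/\tau).\tag{6}$$

To verify (6), expand both sides in principal minors. By the Cauchy–Binet formula and independence, a principal minor of order $j$ of $\sum_iW_iW_i^T$ has expectation $\binom dj\,j!$ times the same minor of $\Gamma(x)$.

The function $H=\tau\ln Z$ has gradient $\sum_p\pi_py_p$ and Hessian $\Gamma/\tau$. Thus the right side of (6) is the Jacobian of $x\mapsto x+\nabla H(x)$. This map is the gradient of a strictly convex function, so it is injective. It moves points by at most $R$, so the image of $\Omega$ has bounded volume. By (5), (6) and Markov's inequality, with probability at least $1/2$,

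$$\sum_{\text{nodes}}\omega\lesssim\tau^{-k/2}.\tag{7}$$

Fix an outcome with all the above properties, and let $F$ be its number of nodes in $\Omega$. Since $\omega\ge1$, we have $F\lesssim\tau^{-k/2}$.

Distinct nodes give distinct facets of the convex hull of the $V$ perturbed coefficient vectors in $\mathbb R^d$. (If this hull is not full-dimensional, there is at most one node.) A $d$-polytope with at most $V$ vertices has $O(V^m)$ facets [17], so $F\lesssim V^m$. This completes the proof for $m=1$.

Let $m\ge2$. The simplex of a node is the subdifferential there of the maximum of the perturbed functions. If $y$ and $y'$ belong to the simplices of nodes $x$ and $x'$, then $\langle y-y',x-x'\rangle\ge0$. Hence simplices of distinct nodes have disjoint interiors, and the solid angles at any one vertex $y_p$ sum to at most 1. Lemma 1 gives

$$\sum_{\text{nodes}}\omega^{1-m}\lesssim V.\tag{8}$$

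By Hölder's inequality, (7) and (8),

$$F\le\Big(\sum\omega^{1-m}\Big)^{1/m}\Big(\sum\omega\Big)^{1-1/m}\lesssim V^{1/m}(\tau^{-k/2})^{1-1/m}.$$

The three bounds on $F$ prove the theorem. ∎

## III. A Formal Definition of the Problem

Let $B$ be the unit ball of $\mathbb R^d$, and let $0<\varepsilon\le1/2$. An *object* is a nonempty compact convex subset $S$ of $B$. A probing in direction $u\ne0$ returns

$$h_S(u)=\max_{y\in S}\langle u,y\rangle.$$

The distance between objects is the Hausdorff distance, which equals $\max_{|u|=1}|h_S(u)-h_T(u)|$.

*Definition:* An object is *consistent* if it would have produced all the answers obtained so far. A *certified approximation* is a set within distance $\varepsilon$ of every consistent object.

Such a set exists if all consistent objects are within $\varepsilon$ of each other. It does not exist if two of them are more than $2\varepsilon$ apart. In particular, at least one probing is always needed.

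*Definition:* $N_d(V,\varepsilon)$ is the least $n$ for which some deterministic adaptive strategy obtains a certified approximation within $n$ probings, whenever $S$ is a polytope with at most $V$ vertices.

A strategy may be designed for a given $V$. As in [15], however, its certificate must hold for all consistent objects, not only for polytopes with $V$ vertices. We count probings and ignore computation time.

## IV. A Lower Bound on the Number of Probings Required to Approximate a Polygon

Certifying a polygon requires a probing almost parallel to each of its long sides. The following adversary forces about two additional probings per vertex, none of which serves that purpose.

*Theorem 2:* There is an absolute constant $c>0$ such that $N_2(V,\varepsilon)\ge3V-5$ for $3\le V\le c\,\varepsilon^{-1/2}$.

*Proof:* For $i=0,\dots,V-1$, the adversary keeps a set $L_i$ of affine functions

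$$\ell_i(x)=ix-i^2/2+a+b(x-i),$$

identified with their pairs $(a,b)$. The sets $L_0$ and $L_{V-1}$ consist of $(0,0)$ alone. Every other $L_i$ starts as the square $|a|,|b|\le1/20$.

For any choice of $\ell_i\in L_i$, the difference $\ell_{i+1}-\ell_i$ has slope in $[0.9,1.1]$ and vanishes at a point $\phi_i$ within $0.15$ of $i+1/2$. Thus $f=\max_i\ell_i$ has $V-1$ breakpoints $\phi_i$. It equals $\ell_i$ on $[i-1/3,i+1/3]$, and it equals $\max\{\ell_i,\ell_{i+1}\}$ on $[i,i+1]$.

Represent the function $sx+t$ by the point $(s/(2V),\,t/(2V^2))$. The $\ell_i$ then give a $V$-gon in $B$, and a probing in direction $(x/V,1)$ returns $f(x)/(2V^2)$. Probings that are not of this form with $0\le x\le V-1$ touch one of the two fixed end vertices, so their answers are fixed.

Each $L_i$ will always be a square, a segment or a point. To *pin it upward* at $x$, where $|x-i|\le1$, means the following.

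- A square of half-side $r$ is replaced by a segment. It consists of the functions whose value at $x$ exceeds that of the center by $r/2$, and whose slope is within $r/2$ of that of the center. This segment lies in the square.
- A segment is replaced by an endpoint with the largest value at $x$.

Pinning downward is symmetric.

Given a probing at $x\in[i,i+1]$, call one of $L_i,L_{i+1}$ *upper* and the other *lower*, according to the values of their centers at $x$. Ties are broken arbitrarily. The adversary acts as follows.

1. If the upper set is not a point, pin it upward. Also shrink the lower set by the factor $1/2$ about a member with the least value at $x$. No remaining member of the lower set exceeds its old center at $x$.
2. If the upper set is a point and the lower set is not, pin the lower set downward.
3. If both are points, change nothing.

All remaining choices now give the same value $f(x)$, and the adversary answers accordingly. The sets only decrease, so earlier answers remain valid.

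Each set is pinned at most twice. It is shrunk only when a neighbor is pinned, hence at most four times. With $\rho=1/640$, every square therefore has half-side at least $2\rho$, and the slopes in every segment fill an interval of length at least $2\rho$.

Suppose a set is pinned first at $x_1$ and then at $x_2$. After the first pinning, the two competing functions at $x_1$ differ there by at least $\rho$. So $x_1$ stays at distance at least $\rho/2$ from every breakpoint. The members of the resulting segment agree at $x_1$. Hence, after the second pinning, the two competing functions at $x_2$ differ there by at least $\rho|x_2-x_1|$. The distance of $x_2$ from every breakpoint is thus at least

$$\max\{\rho|x_2-x_1|/2,\ \ \rho/2-|x_2-x_1|\}\ge\gamma:=\rho^2/8.$$

Consequently, no probing that causes a pinning is closer than $\gamma$ to a breakpoint.

Suppose fewer than $3V-5$ probings have been made. If some $L_i$ is not a point, two of its members differ in slope by at least $2\rho$. They give consistent functions $f$ that differ by at least $2\rho/3$ at one of the points $i\pm1/3$.

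Otherwise, exactly $2V-4$ probings caused pinnings, and there were fewer than $V-1$ others. Some interval $(\phi_i-\gamma,\phi_i+\gamma)$ then contains no probing. Replace $f$ on this interval by its chord. This adds one vertex, still in $B$, changes no answer, and raises $f(\phi_i)$ by at least $0.45\gamma$.

In both cases, two consistent objects are at distance at least $0.45\gamma/(2\sqrt2\,V^2)>\gamma/(7V^2)$. This exceeds $2\varepsilon$ for $c=\sqrt{\gamma/14}$. ∎

## V. A Lower Bound on the Number of Probings Required to Approximate a Polytope

In higher dimensions no adversary is needed. We construct a single polytope to which a vertex can be added in many ways, such that no probing detects two of the additions.

*Definition:* For $0<\delta\le1$, a $(V,F,\delta)$-*system* of dimension $d\ge1$ consists of a maximum $h$ of at most $V$ affine functions on $\mathbb R^{d-1}$, and $F$ further affine functions $w$, called *caps*, such that

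- $\max(w-h)=\delta$ for each cap;
- the sets $U_w=\{x:w(x)>h(x)\}$ are pairwise disjoint.

The system has *size* $R\ge1$ if all coefficient vectors, and all points of the sets $U_w$, have norm at most $R$.

Lowering the caps replaces $\delta$ by any smaller positive number and increases the size by at most 1.

*Lemma 2:* Suppose a $(V,F,\delta)$-system has dimension $d\ge2$ and size $R$, and $\varepsilon<\delta/(4R^2)$. Then some polytope $S\subseteq B$ with at most $V$ vertices cannot be certified by any set of fewer than $F$ probings.

*Proof:* Represent $\langle y,x\rangle+t$ by the point $(y,t)/R\in B$. Let $S$ be the convex hull of the points representing the pieces of $h$, so that $h_S(x,1)=h(x)/R$. Let $S_w$ be the convex hull of $S$ and the point representing $w$. Its distance from $S$ is at least $\delta/(R\sqrt{1+R^2})>2\varepsilon$.

The directions that distinguish $S_w$ from $S$ form an open convex cone not containing $0$. Its section at $u_d=1$ is the nonempty bounded set $U_w$, so the cone lies in $\{u_d>0\}$. These $F$ cones are therefore disjoint, and each must contain a probing. ∎

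The *seed* of dimension $d$ is the $(2d,1,1)$-system with $h(x)=\|x\|_\infty$ and $w=1$. For $d=1$ we take $h=0$. Our examples are built from seeds by two operations.

*Lemma 3:*

(a) *Replication.* For every integer $n\ge1$, a $(V,F,\delta)$-system of dimension $d$ yields an $(n^{d-1}V,\ n^{d-1}F,\ \delta/n^2)$-system of dimension $d$.

(b) *Joining.* A $(V_1,F_1,\delta)$-system of dimension $d_1$ and a $(V_2,F_2,\delta)$-system of dimension $d_2$ yield a $(V_1+V_2,\ F_1F_2,\ \delta/2)$-system of dimension $d_1+d_2$.

In both cases, the new size is bounded in terms of the old sizes and the dimensions alone.

*Proof:* (a) For a function $\phi$ and a point $a\in10R\cdot\{1,\dots,n\}^{d-1}$, put

$$\phi_a(x)=\tfrac12|x|^2-\tfrac12|x-a|^2+\phi(x-a).$$

This is affine when $\phi$ is affine. Take the function $\max_ah_a$ and all the caps $w_a$.

We have $|h(x)|\le R(1+|x|)$. If $|x-a|\le R$, this gives $h_a(x)-|x|^2/2\ge-3R^2$. Any other center $a'$ is at distance at least $9R$ from such an $x$, so $h_{a'}(x)-|x|^2/2\le-20R^2$. The maximum thus equals $h_a$ on the ball of radius $R$ about $a$.

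It follows that $w_a$ exceeds the maximum exactly on $a+U_w$, with largest excess $\delta$. These sets are disjoint. Finally, replace every function $\phi(x)$ by $n^{-2}\phi(nx)$. The coefficients and the sets are then bounded independently of $n$.

(b) On triples $(x_1,x_2,z)$ with $z\in\mathbb R$, put

$$h=\max\{h_1(x_1)+z,\ h_2(x_2)-z\},\qquad w=\tfrac12\big(w_1(x_1)+w_2(x_2)-\delta\big),$$

with one cap for each pair $(w_1,w_2)$. Then

$$w-h=\tfrac12\big[(w_1-h_1)+(w_2-h_2)-\delta\big]-\big|z+\tfrac12(h_1-h_2)\big|.$$

The maximum of this expression is $\delta/2$. It is positive only if $x_1\in U_{w_1}$, $x_2\in U_{w_2}$, and $z$ lies in a bounded interval. This gives disjointness and the bound on the size. ∎

In the next theorem we set $G_1=1$.

*Theorem 3:* Let $d=d_1+\dots+d_j$ with positive integers $d_i$, and suppose $V\ge\varepsilon^{-(\lceil d_i/2\rceil-1)/2}$ for every $i$. Then some polytope in $B$ with at most $V$ vertices requires

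$$\gtrsim\prod_{i=1}^jG_{d_i}(V,\varepsilon)\tag{9}$$

probings for a certified approximation, even if the directions are chosen with full knowledge of the polytope.

*Proof:* First we build one block of dimension $d\ge2$. Replicate the seeds of dimensions $m$ and $d-m$ with factor $n$, join them, and replicate the result with factor $q$. Since $m-1\le k-m$, this gives a system of bounded size with parameters

$$\Big(O(q^kn^{k-m}),\ \ q^kn^{k-1},\ \ \tfrac12(qn)^{-2}\Big).\tag{10}$$

Let $M\ge1$ and $W\ge M^{k-m}$ be real numbers. Put

$$\nu=\big(M^k/\min\{W,M^k\}\big)^{1/m}\in[1,M],\qquad n=\lfloor\nu\rfloor,\qquad q=\lfloor M/\nu\rfloor.$$

The system (10) then has $\lesssim W$ pieces and $\gtrsim M^k/\nu=G_d(W,M^{-2})$ caps, and its $\delta$ is at least $M^{-2}/2$. Note that $k-m=\lceil d/2\rceil-1$.

Now take $W=\theta V$ and $M=\theta\varepsilon^{-1/2}$, for a small constant $\theta=\theta(d)$. If $W<1$ or $M<1$, the hypothesis forces either $\varepsilon\gtrsim1$, or $V\lesssim1$ with all $d_i\le2$. The product (9) is then bounded, and the claim is trivial.

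Otherwise $W\ge M^{\lceil d_i/2\rceil-1}$ for every $i$. Build a block in each dimension $d_i\ge2$, and take a seed for each $d_i=1$. Join all these systems, lowering caps when necessary.

The result has bounded size, $\lesssim\theta V$ pieces, and $\delta\gtrsim\varepsilon/\theta^2$, with constants independent of $\theta$. For small enough $\theta$, it has at most $V$ pieces and Lemma 2 applies. With $\theta$ now fixed, its number of caps is at least a constant multiple of the product (9). ∎

## VI. The Probing Strategy

Like the strategy of [15], ours works in stages. Each stage halves the uncertainty. The directions are spaced according to neighborhoods whose shapes are computed from the earlier answers.

Every direction is a positive multiple of a point on one of the $2d$ facets of $[-1,1]^d$. After permuting and reflecting coordinates, such a facet consists of the points $(x,1)$ with $x\in Q=[-1,1]^k$. For an object $T$, the function $f_T(x)=h_T(x,1)$ is convex and 1-Lipschitz on $\mathbb R^k$. Given $g=f_T$ and $0<\delta\le2$, define

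$$M(x)=\{u:\ |u|\le1,\ \ g(x+u)+g(x-u)-2g(x)\le\delta\}.$$

This is a symmetric convex body containing the ball of radius $\delta/2$. If $\ell$ is a supporting affine function of $g$ at $x$, then

$$0\le g-\ell\le\delta\quad\text{on }x+M(x).\tag{11}$$

Put $\eta=1/(24d)$.

> **The Probing Strategy**
>
> Start with $\delta=2$. While $\delta>\varepsilon$, perform the following stage.
>
> a. Choose any consistent object $T$.
>
> b. For each facet of the cube, take $g=f_T$ and choose a smallest set $X\subseteq Q$ such that the sets $x+\eta M(x)$, $x\in X$, cover $Q$. Probe in all directions $(x,1)$, $x\in X$.
>
> c. Replace $\delta$ by $\delta/2$.
>
> Output any consistent object.

*Lemma 4:* At the start of each stage, and at termination, all consistent objects are within $\delta$ of each other. The output is therefore a certified approximation.

*Proof:* The claim holds for $\delta=2$. Assume it at the start of a stage. Let $x\in X$, let $\ell$ be as in (11), and let $f$ be the function of any consistent object.

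Since $x+M(x)\subseteq2Q$, we have $|f-g|\le2\sqrt d\,\delta$ on $x+M(x)$. The convex function $\phi=f-\ell$ therefore satisfies $|\phi|\le3d\delta$ there. For $u\in M(x)$, convexity gives

$$-\eta\big(\phi(x-u)-\phi(x)\big)\le\phi(x+\eta u)-\phi(x)\le\eta\big(\phi(x+u)-\phi(x)\big).$$

Thus $|\phi(x+\eta u)-\phi(x)|\le\delta/4$.

After the stage, any two consistent functions agree at $x$, so they differ by at most $\delta/2$ on $x+\eta M(x)$. These sets cover every facet of the cube, and $|(x,1)|\ge1$. The claim follows. ∎

The size of $X$ is controlled by the usual packing argument for Macbeath regions.

*Lemma 5:* $\displaystyle |X|\lesssim\int_{2Q}\frac{dx}{\operatorname{vol}M(x)}$.

*Proof:* Let $y\in x+\frac12M(x)$ and $u\in\frac12M(x)$. By (11), the second difference $g(y+u)+g(y-u)-2g(y)$ is at most $2\delta$. Halving $u$ at least halves this difference, so $M(y)\supseteq\frac14M(x)$. If $y\in x+\frac18M(x)$, it follows that $x\in y+\frac12M(y)$, and the roles may be exchanged. Hence

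$$\tfrac14M(x)\subseteq M(y)\subseteq4M(x)\qquad\text{for }y\in x+\tfrac18M(x).\tag{12}$$

Put $\theta=\eta/17$ and choose a maximal family of disjoint sets $x+\theta M(x)$ with centers in $Q$. Each lies in $2Q$ and, by (12), contributes at least $(\theta/4)^k$ to the integral.

For any $y\in Q$, the set $y+\theta M(y)$ meets a member $x+\theta M(x)$ of the family. Applying (12) twice at a common point gives $M(y)\subseteq16M(x)$. Therefore $y\in x+\eta M(x)$, and the centers give an admissible cover. ∎

## VII. An Upper Bound on the Number of Probings Required to Approximate a Polytope

The strategy does not use $V$. Its bound also holds for objects that are merely close to a polytope.

*Theorem 4:* Let the object $S$ be within $\varepsilon$ of a polytope in $B$ with at most $V$ vertices. The strategy finds a certified approximation after

$$\lesssim\Lambda_d(V,\varepsilon)\log^{3d/2}(1/\varepsilon)$$

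probings.

*Proof:* Fix a stage, so that $\varepsilon<\delta\le2$, and a facet of the cube. We cover $2Q$ by few simplices on which $g$ is almost affine, and then apply Lemma 5.

Keep a maximal $\delta$-separated subset of the vertices of the polytope. It has $V'\le V$ points, with $V'\lesssim\varepsilon^{-d}$. By Lemma 4, its convex hull $P$ is within $3\delta$ of the object $T$ chosen in this stage.

To the $V'$ affine pieces of $f_P$, add the $2k$ functions $10d(\pm x_i-3)$, which we call *walls*. Apply Theorem 1 with $R=10d$ and $\tau=\delta/\ln(8(V'+2k))$. Every function is shifted by at most $\delta$. Since $1/\tau\lesssim\varepsilon^{-1}\log(1/\varepsilon)$, the number of nodes in $4Q$ is

$$F\lesssim\Lambda_d(V'+2k,\tau)\lesssim\Lambda_d(V,\varepsilon)\log^{k/2}(1/\varepsilon).\tag{13}$$

The *cell* of a piece of $f_P$ is the set where its shifted version attains the maximum of all the shifted functions. The unshifted pieces are bounded in absolute value by $1+|x|$. Consequently, no wall attains the maximum on $2Q$, and only walls attain it outside $4Q$. The cells thus cover $2Q$ and lie in $4Q$. On each cell, $g$ differs from an affine function by $O(\delta)$.

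By general position, exactly $k$ constraints are tight at a vertex of a cell, and they are linearly independent. Every nonempty cell is therefore a simple $k$-polytope whose vertices are nodes. Its barycentric subdivision has $k!$ simplices per vertex, and a node lies in at most $d$ cells. We obtain $\lesssim F$ simplices that cover $2Q$.

Let $\Delta$ be one of them, with vertices $a_0,\dots,a_k$. If $x\pm u\in\Delta$, then $|u|\lesssim1$ and $g(x+u)+g(x-u)-2g(x)\lesssim\delta$. A fixed small multiple of $u$ then belongs to $M(x)$.

Let $x\in\Delta$ have barycentric coordinates $\lambda_0,\dots,\lambda_k$. By symmetry, it suffices to treat the part of $\Delta$ where $\lambda_0$ is the largest. Every $u=\sum_{i\ge1}\mu_i(a_i-a_0)$ with $|\mu_i|\le\lambda_i/k$ satisfies $x\pm u\in\Delta$. Hence

$$\operatorname{vol}M(x)\gtrsim\lambda_1\cdots\lambda_k\operatorname{vol}\Delta.$$

On the set where all $\lambda_i\ge\varepsilon^k$, the integral of $1/\operatorname{vol}M(x)$ is therefore

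$$\lesssim\int_{[\varepsilon^k,1]^k}\frac{d\lambda_1\cdots d\lambda_k}{\lambda_1\cdots\lambda_k}\lesssim\log^k(1/\varepsilon).$$

The rest of $\Delta$ has volume $\lesssim\varepsilon^k$, and $\operatorname{vol}M(x)\gtrsim\varepsilon^k$ everywhere. It contributes $O(1)$.

Lemma 5 and (13) now give $|X|\lesssim\Lambda_d(V,\varepsilon)\log^{3k/2}(1/\varepsilon)$. There are $2d$ facets and $O(\log(1/\varepsilon))$ stages, and $3k/2+1\le3d/2$. ∎

*Corollary:* For every fixed $d\ge2$, and all $V\ge1$ and $0<\varepsilon\le1/2$ satisfying (3),

$$\Lambda_d(V,\varepsilon)\ \lesssim\ N_d(V,\varepsilon)\ \lesssim\ \Lambda_d(V,\varepsilon)\log^{3d/2}(1/\varepsilon).\tag{14}$$

For $d\le4$, this covers every $V$.

*Proof:* The upper bound is Theorem 4. If $V\ge\varepsilon^{-(k-m)/2}$, Theorem 3 with a single block gives $N_d\gtrsim G_d$. If $V\le\varepsilon^{-1/2}$, use $m$ blocks of dimension 2, together with one of dimension 1 when $d$ is odd. Since $G_2=V$, this gives $N_d\gtrsim V^m$. Finally, $k-m\le1$ for $d\le4$. ∎

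## VIII. Discussion

The benefit of approximating a polytope depends on the dimension. In the plane, Theorem 2 and Li's strategy place the optimal cost between $3V-5$ and $3V+1$ for $V\le c\,\varepsilon^{-1/2}$. In this range, that settles how far the polygon bound of [15] can be improved, to within six probings. For $d=2$ and $d=3$ we have $\Lambda_d=\min\{V,D\}$, so no strategy improves on the smaller classical bound by more than a constant factor. From dimension four on, a polynomial saving over both bounds is possible, and (14) gives its exact exponent in the range (3).

The results also have a purely geometric meaning. Run the strategy with precision $\varepsilon/2$ on $P/2$, where $P\subseteq B$ has $V$ vertices. The intersection of the halfspaces found meets $B$ in a consistent object. That object lies in the interior of $B$, so it is the whole intersection. Hence $P$ has an outer $\varepsilon$-approximation with $O(\Lambda_d\log^{3d/2}(1/\varepsilon))$ facets. Conversely, an outer $\varepsilon$-approximation of the polytope in Lemma 2 needs a separate facet for each cap. Thus (14) interpolates between the upper bound theorem and Dudley's theorem.

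Two gaps remain. One is the polylogarithmic factor in (14). The other is the range $\varepsilon^{-1/2}<V<\varepsilon^{-(k-m)/2}$ for $d\ge5$. For $d=5$, Theorem 3 with blocks of dimensions 2 and 3 gives a lower bound of order $V\varepsilon^{-1/2}$ there, while Theorem 4 gives $\min\{V^2,V^{1/2}\varepsilon^{-1}\}$ up to logarithms. We do not know whether the best choice of blocks in (9) always yields the true exponent.
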